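# How many moments does a φ-family need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameter of a φ-family can be estimated from the empirical mean of the map Φ which defines the family. We study how far this estimator can be improved, simultaneously at all parameter values, by using the empirical means of $m$ arbitrary square-integrable statistics. We consider bounded Φ and the power divergences, for which $\varphi^{*\prime}(u)=(1-u/p)^{-p}$ with $p>0$. These include empirical likelihood ($p=1$) and the Hellinger distance ($p=2$). In dimension $k=1$, the fraction of Fisher information lost by the best $m$ statistics, in the worst case over the reference measure and the parameter, is $\exp(-\Theta(\sqrt m))$. In every dimension $k\ge 2p+1$, there is a family in which every finite set of statistics has worst-case efficiency zero. For the uniform measure on the unit sphere of $\mathbb R^k$ and $\Phi(x)=x$, this happens exactly when $2p+1\le k\le 2p+5$. On all other spheres, finitely many statistics achieve any worst-case efficiency below one.

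*Index Terms* — φ-family, generalized method of moments, Fisher information, efficiency, lower bound.

*AMS Classification:* 62F12, 62B10, 41A46.

## 1 Introduction

In an exponential family, the empirical means of finitely many statistics carry all the information in the sample. By the theorem of Darmois, Koopman and Pitman, no other regular family has this property (see Barndorff-Nielsen, 1978). Pelletier (2011) studies the φ-families, which arise when the entropy is replaced by another convex functional. He writes their members as
$$\mu_\theta=\varphi^{*\prime}\big(g(\theta)+\langle\theta,\Phi\rangle\big)\mu_0,\qquad \theta\in\Theta\subset\mathbb R^k, \tag{1.1}$$
and his Theorem 4.1 gives the asymptotic covariance of the estimator which matches the empirical mean of Φ.

This covariance may be far above the Cramér–Rao bound, by a factor which is unbounded over Θ. The usual remedy is to match more moments. The Fisher information contained in a finite-dimensional space of statistics has been studied by Kagan (1976) and Jarrett (1984), and the generalized method of moments extracts it (Hansen, 1982). At a fixed parameter value, it tends to the full information as the space is enlarged; see Fintushal (1975) for polynomials, and Feuerverger and McDunnough (1981) and Labouriau (2026) for trigonometric functions. The recent preprint [11] gives conditions under which the efficiency gap of learned statistics vanishes as their number grows.

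At a single parameter value the problem is trivial, since the $k$ scores lose nothing. However, the statistics must be chosen before θ is known. We therefore ask what one set of $m$ statistics can guarantee over the whole family, including near its boundary, where compactness arguments are not available.

For the power divergences, the answer depends on the dimension. When $k=1$, a number of statistics of order $\log^2(1/\varepsilon)$ gives efficiency $1-\varepsilon$ everywhere. The bound does not depend on $\mu_0$, which may be discrete or singular, and its order cannot be improved. When $k\ge2p+1$, we exhibit families in which no finite number of statistics guarantees any positive efficiency. For empirical likelihood, the ordinary sphere of $\mathbb R^3$ is such an example, and we classify all spheres for every $p$. To our knowledge, neither the uniform rate nor the impossibility result was known. The case of a general reference measure with $2\le k<2p+1$ is left open.

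Section 2 defines efficiency. Section 3 treats dimension one and Section 4 treats higher dimensions. Two approximation lemmas are proved in the Appendix.

## 2 Notation and definitions

Let $\mu_0$ be a probability measure on $\mathcal X$, let $\Phi:\mathcal X\to\mathbb R^k$, and let $V$ be the linear span of $1,\Phi_1,\dots,\Phi_k$.

**Assumption 1**

(i) Φ is bounded, and $V$ has dimension $k+1$ in $L_2(\mu_0)$.

(ii) For some $p>0$, $\varphi^{*\prime}(u)=(1-u/p)^{-p}$ on $(-\infty,p)$.

**Example 2.1** The function $\varphi(x)=x-1-\log x$ of empirical likelihood has $p=1$. The function $\varphi(x)=2(\sqrt x-1)^2$ of the Hellinger distance has $p=2$.

By homogeneity, the family (1.1) is
$$\mathcal F=\Big\{P_A=\frac{A^{-p}\mu_0}{\int A^{-p}d\mu_0}\;:\;A\in V,\ \operatorname{ess\,inf}A>0\Big\}.$$
With $A=1-(g(\theta)+\langle\theta,\Phi\rangle)/p$, the score is $s=(\nabla g(\theta)+\Phi)/A$. Its components span the centered elements of the space $V/A:=\{v/A:v\in V\}$, which contains the constants. Each density is bounded above and below, so $L_2(P_A)$ and $L_2(\mu_0)$ have the same elements.

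Let $H=(h_1,\dots,h_m)$ have components in $L_2(\mu_0)$, and let $\mathcal H$ be the span of $1,h_1,\dots,h_m$. The *efficiency* of $H$ at $P=P_A$ is
$$\operatorname{eff}(H,P)=\inf_f\sup_{h\in\mathcal H}\operatorname{Corr}_P(h,f)^2=1-\sup_f\frac{\operatorname{dist}_{L_2(P)}(f,\mathcal H)^2}{\operatorname{Var}_Pf}, \tag{2.1}$$
where $f$ runs over the nonconstant elements of $V/A$, and the correlation with a constant is taken to be zero. The smallest loss that $m$ statistics can guarantee is
$$L_m(\mathcal F)=1-\sup_H\inf_{P\in\mathcal F}\operatorname{eff}(H,P).$$
Here $H$ may depend on $\mu_0$, Φ and $p$, but not on the parameter or on the data.

The following standard fact gives the meaning of (2.1). We denote by $I$ the Fisher information matrix at θ, and by $\bar H_n$ the empirical mean of $H$ over an i.i.d. sample from $\mu_\theta$.

**Proposition 2.1** *Suppose that Assumption 1 holds.*

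*(i) Let $F$ be differentiable at $\mathbb E_\theta H$, with $F(\mathbb E_{\theta'}H)=\theta'$ for $\theta'$ near θ. Then the asymptotic covariance Σ of $F(\bar H_n)$ satisfies $\operatorname{eff}(H,\mu_\theta)\,w^t\Sigma w\ge w^tI^{-1}w$ for some $w\neq0$.*

*(ii) If $H$ includes the components of Φ, there is an estimator depending only on $\bar H_n$ for which $\operatorname{eff}(H,\mu_\theta)\,\Sigma\preceq I^{-1}$ at every θ.*

**Proof** Let Π be the orthogonal projection onto $\mathcal H$ in $L_2(\mu_\theta)$. In (i), the influence function ψ has components in $\mathcal H$, and $\mathbb E_\theta[\psi s^t]$ is the identity matrix. Let $f=a^ts$ attain the infimum in (2.1), and set $w=Ia$. Then
$$(a^tIa)^2=\big(\mathbb E_\theta[w^t\psi\,\Pi f]\big)^2\le w^t\Sigma w\cdot\operatorname{eff}(H,\mu_\theta)\,a^tIa,$$
and $a^tIa=w^tI^{-1}w$.

For (ii), take one Gauss–Newton step of the optimally weighted method of moments (Hansen, 1982), starting from Pelletier's estimator. The inverse of its asymptotic covariance is $\operatorname{Cov}(\Pi s)\succeq\operatorname{eff}(H,\mu_\theta)I$. □

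Below, $c$ and $C$ denote positive constants depending only on $p$ and $k$, which may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

## 3 Families of dimension one

**Theorem 3.1** *Suppose that Assumption 1 holds with $k=1$. Then, for all $m\ge1$,*
$$L_m(\mathcal F)\le Ce^{-c\sqrt m},$$
*where the constants depend on neither $\mu_0$ nor Φ.*

Let us first change coordinates. After an affine transformation, Φ has essential infimum 0 and essential supremum 1. Up to a factor, $A=1-\Phi+e^{-t}\Phi$ with $t\in\mathbb R$. On $\{0<\Phi<1\}$, set $z=\log(\Phi/(1-\Phi))$, and let λ be the image of $(1-\Phi)^{-p}\mu_0$ under $z$. This measure is finite on every half-line $(-\infty,j)$. The elements of $V/A$ become
$$f=\frac{v}{1+e^{z-t}},\qquad v\in U:=\operatorname{span}(1,e^z). \tag{3.1}$$
We write $\|\cdot\|_\lambda$ for the norm of $L_2(\lambda)$, and set
$$\|h\|_t^2=\int h^2\,(1+e^{z-t})^{-p}\,d\lambda\le\|h\|_\lambda^2 .$$
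Functions of $z$ are extended by zero on $\{\Phi\in\{0,1\}\}$, so that $\|\cdot\|_t$ is proportional to the norm of $L_2(P_A)$. The corresponding distance is denoted by $\operatorname{dist}_t$.

Near $z=t$, we approximate $f$ by piecewise polynomials. Far from $t$, we use intervals adapted to λ. Infinitely many pieces are needed as $t$ varies, but Lemma A.1 packs them into finitely many statistics.

**Proof** Fix an integer $N\ge6$. We shall construct a space $W$ of dimension at most $CN^2$ such that, for all $t$, all integers $j$ with $|t-j|\le1$, and all $f$ of the form (3.1),
$$\operatorname{dist}_t(f\mathbf 1_{z<j},W)\le Ce^{-cN}\|f\mathbf 1_{z<j}\|_t. \tag{3.2}$$
It will not matter which endpoint of the intervals is included. The same construction applied to $1-\Phi$ therefore handles $f\mathbf 1_{z\ge j}$. Take as statistics bases of these two spaces, the indicators of $\{\Phi=0\}$ and $\{\Phi=1\}$, and Φ itself. Applying the bounds to centered $f$ gives a loss of at most $Ce^{-cN}$ with $CN^2$ statistics, which proves the theorem.

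*Construction of $W$.* For $j\in\mathbb Z$, set
$$\lambda_j=\lambda((-\infty,j)),\qquad S_j=\min_{y\in\mathbb R}\int_{z<j}(e^z-y)^2d\lambda .$$
Both sequences are nondecreasing. Give the cell $[j-1,j)$ the two labels $\lfloor\log_2\lambda_j\rfloor$ and $\lfloor\log_2S_j\rfloor$, where $\log_20=-\infty$. A *coarse block* is the union of all cells with a given first label. A *fine block* is the union of all cells with a given pair of labels.

If $b\le\infty$ is the right end of the coarse block containing $[j-1,j)$, then $\lambda_b\le2\lambda_j$. If $b$ is the right end of the fine block containing this cell, then
$$\|v\mathbf 1_{z<b}\|_\lambda\le2\|v\mathbf 1_{z<j}\|_\lambda\qquad\text{for all }v\in U. \tag{3.3}$$
Indeed, the Gram matrix $G_j$ of $(1,e^z)$ on $(-\infty,j)$ has determinant $\lambda_jS_j$. Let $j'$ be an integer with $j\le j'\le b$. If $S_j>0$, the eigenvalues of $G_j^{-1}G_{j'}$ are at least 1 and their product is at most 4, so $G_{j'}\preceq4G_j$. If $S_j=0$, then λ is carried by at most one point on $(-\infty,j')$, and equality of the first labels gives $G_{j'}=G_j$. Letting $j'$ increase to $b$ proves (3.3).

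We apply Lemma A.1 to three partitions:

(a) the cells, each carrying the polynomials in $e^z$ of degree at most $N+1$;

(b) the coarse blocks, each carrying the constants;

(c) the fine blocks, each carrying $U$.

These functions are in $L_2(\lambda)$ on their intervals, by the preceding bounds. Let $W$ be the sum of the three resulting spaces. Its dimension is at most $8N(N+5)$.

Now fix $t,j,v$, and put $\Lambda=\|v\mathbf 1_{z<j}\|_\lambda$. Since $e^{z-t}\le e$ for $z<j$, we have $\Lambda\asymp\|f\mathbf 1_{z<j}\|_t$. Call a function *captured* if its $\operatorname{dist}_t$-distance to $W$ is at most $Ce^{-cN}\Lambda$. After a change of constants, a sum of $O(N)$ captured functions is captured. We use this remark a bounded number of times.

*Step 1: pieces to the right of $j$.* Let $w\in U$, and let $J\subset[j,\infty)$ be a union of cells with $\|w\mathbf 1_J\|_\lambda\le C\Lambda$. Then $w\mathbf 1_J$ is captured. Its restrictions to the cells of $[j,j+N)$ are captured by (a), and the rest has $t$-norm at most $Ce^{-pN/2}\Lambda$.

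*Step 2: $(f-v)\mathbf 1_{z<j}$ is captured.* We have $f-v=-vy/(1+y)$ with $y=e^{z-t}$. For $z<j-N$, this is at most $e^{1-N}|v|$ in absolute value. On $[0,e]$, the function $y/(1+y)$ is within $Ce^{-cN}$ of its Taylor polynomial of degree $N$ at $e/2$. The product of this polynomial with $v$, restricted to any cell of $[j-N,j)$, has λ-norm at most $C\Lambda$ and is captured by (a).

*Step 3: $v\mathbf 1_{z<j}$ is captured.* Let $[a,b)$ be the union of the fine block containing $[j-1,j)$ and of the $N$ preceding ones, or of all preceding ones if there are fewer. By (3.3) and (c), $v\mathbf 1_{[a,b)}$ is captured. So is $v\mathbf 1_{[j,b)}$, by Step 1. It remains to treat $v\mathbf 1_{z<a}$, and we may assume that $a$ is finite and $\lambda_a>0$.

Write $v=v_0+v_1(e^z-\bar y)$, where $\bar y$ is the λ-average of $e^z$ over $(-\infty,a)$. Then
$$v_0^2\lambda_a\le\Lambda^2,\qquad v_1^2S_j\le\Lambda^2 .$$
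We claim that
$$S_a\le Ce^{-cN}S_j. \tag{3.4}$$
We may assume $S_a>0$. Between the indices $a$ and $j$, one of the two labels increases at least $N/2$ times. If it is the second, then $S_j\ge2^{N/2-1}S_a$. Otherwise, let $n_1<\dots<n_q$, with $q\ge N/2$, be the indices in $(a,j]$ at which the first label increases, and put $n=n_{q-2}$. Then $n\ge a+N/2-2$ and $\lambda_j\ge2\lambda_n$. Thus each of $(-\infty,a)$ and $[n,j)$ has mass at least $\lambda_a$, and
$$S_j\ge\tfrac14\lambda_a(e^n-e^a)^2,\qquad S_a\le\lambda_ae^{2a}.$$
This proves (3.4). The function $v_1(e^z-\bar y)\mathbf 1_{z<a}$ has squared λ-norm $v_1^2S_a$, so it is captured.

Finally, let $a'$ be the right end of the coarse block containing $[a-1,a)$. Then $v_0^2\lambda_{a'}\le2\Lambda^2$, and
$$v_0\mathbf 1_{z<a}=v_0\mathbf 1_{z<a'}-v_0\mathbf 1_{[a,a')}.$$
This coarse block lies at most $N+1$ places before the one containing $[j-1,j)$. By (b), the restrictions of $v_0$ to it and to its $N-1$ predecessors are captured. What is left of $(-\infty,a')$ has mass at most $2^{1-N}\lambda_a$. Hence $v_0\mathbf 1_{z<a'}$ is captured.

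The interval $[a,a')$ consists of fine blocks contained in $[a,b)$, together with $[b,a')$ if $a'>b$. So $v_0\mathbf 1_{[a,a')}$ is captured by (c) and Step 1. This completes Step 3, and Steps 2 and 3 give (3.2). □

The exponent $\sqrt m$ cannot be improved. For the Hellinger distance, the example below is the uniform measure on $[0,1]$. The argument balances a mesh size against a truncation length, as is familiar from sinc approximation (Stenger, 1993).

**Theorem 3.2** *Suppose that Assumption 1(ii) holds, that $\mu_0$ is the Beta$(p/2,p/2)$ distribution, and that $\Phi(x)=x$. Then $L_m(\mathcal F)\ge e^{-C\sqrt m}$ for all $m\geq1$.*

**Proof** Write $P_t$ for the member of $\mathcal F$ with parameter $t$. Under $P_t$, the density of $z$ is proportional to $\cosh^{-p}((z-t)/2)$. Hence $dP_0/dP_t\le e^{p|t|/2}$, and the variance of $f_t=1/(1+e^{z-t})$ under $P_t$ does not depend on $t$.

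Suppose that $\operatorname{eff}(H,P_t)\ge1-\varepsilon^2$ for all $t$. Let $n=m+3$ and $t_l=l/\sqrt n$ for $1\le l\le n$. There are $g_l\in\mathcal H$ with
$$\|f_{t_l}-g_l\|_{L_2(P_0)}\le C\varepsilon e^{p\sqrt n/4}.$$
Since $\dim\mathcal H\le m+1$, there is a unit vector $a\in\mathbb R^n$ with $\sum a_lg_l=0$ and $\sum a_l=0$. The function $F=\sum a_lf_{t_l}$ then satisfies
$$\|F\|_{L_2(P_0)}\le C\varepsilon\sqrt n\,e^{p\sqrt n/4},\qquad |F(z)|\le\sqrt n\,e^{-\operatorname{dist}(z,[0,\sqrt n])}. \tag{3.5}$$
The characteristic function of the logistic law is $\pi\xi/\sinh(\pi\xi)$, so
$$|\hat F(\xi)|=\frac{\pi}{|\sinh\pi\xi|}\Big|\sum_la_le^{i\xi t_l}\Big| .$$
The squared modulus of the sum has mean one over its period $[0,2\pi\sqrt n]$. By Plancherel's formula, $\int F^2dz\ge e^{-4\pi^2\sqrt n}$.

By the second bound in (3.5), the region $|z|>22\sqrt n$ contributes at most $ne^{-42\sqrt n}$, which is less than half of $e^{-4\pi^2\sqrt n}$. On $|z|\le22\sqrt n$, the density of $P_0$ is at least $ce^{-11p\sqrt n}$. Thus $\|F\|_{L_2(P_0)}\ge e^{-C\sqrt n}$, and the first bound in (3.5) gives $\varepsilon\ge e^{-C\sqrt m}$. □

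## 4 Families of higher dimension

Let $k\ge2$, let $\mu_0$ be the uniform probability measure on the unit sphere of $\mathbb R^k$, and let $\Phi(x)=x$. We denote the resulting family by $\mathcal S_k$; on the circle, these distributions belong to the class of Jones and Pewsey (2005). We may take $A=1-\langle b,x\rangle$ with $|b|<1$. For $b\ne0$, put $\omega=b/|b|$ and $\eta=1/|b|-1$. Then $A$ is proportional to $\eta+d^2/2$, where $d=|x-\omega|$, and we write $P_{\eta,\omega}$ for $P_A$.

Let $\alpha=(k-1)/2$. Since $\mu_0(d\le r)\asymp r^{2\alpha}$ for $r\le2$, we have, for fixed $s$ and $0<\eta\le1$,
$$Z_s(\eta):=\int(\eta+d^2/2)^{-s}d\mu_0\asymp\begin{cases}\eta^{\alpha-s}&\text{if }s>\alpha,\\ \log(2/\eta)&\text{if }s=\alpha,\\ 1&\text{if }s<\alpha.\end{cases} \tag{4.1}$$
As $\eta\to0$, the density develops a peak of width $\sqrt\eta$. The mass of the peak tends to zero when $\alpha\ge p$. The information about η is unbounded when $\alpha\le p+2$. The next result shows that finitely many moments fail exactly when both occur.

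**Theorem 4.1** *Suppose that Assumption 1(ii) holds, and let $k\ge2$.*

*(i) If $2p+1\le k\le2p+5$, then $L_m(\mathcal S_k)=1$ for every $m$.*

*(ii) Otherwise, $L_m(\mathcal S_k)\to0$ as $m\to\infty$, and continuous statistics suffice.*

**Proof of (i)** Here $p\le\alpha\le p+2$. Set $R(\eta)=Z_{p+1}^2/Z_{p+2}$. By (4.1),
$$R(\eta)\asymp\begin{cases}\eta^{\alpha-p}&\text{if }p\le\alpha<p+1,\\ \eta\log^2(2/\eta)&\text{if }\alpha=p+1,\\ \eta^{p+2-\alpha}&\text{if }p+1<\alpha<p+2,\\ 1/\log(2/\eta)&\text{if }\alpha=p+2.\end{cases}$$
Let $P=P_{\eta,\omega}$ and $f=1/(\eta+d^2/2)$. In all four cases, $(\mathbb E_Pf)^2/\mathbb E_Pf^2=R/Z_p\to0$. For η below a threshold depending only on $p$ and $k$, we therefore have
$$\operatorname{Var}_Pf\ge\frac{Z_{p+2}}{2Z_p},\qquad \operatorname{Var}_Ph\ge\frac{\operatorname{Var}_{\mu_0}h}{3^pZ_p}\quad\text{for all }h\in L_2(\mu_0).$$
The second bound holds because $\eta+d^2/2\le3$.

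Define
$$(K_sh)(\omega)=Z_s^{-1}\int h(x)\big(\eta+|x-\omega|^2/2\big)^{-s}\mu_0(dx).$$
This is a symmetric Markov operator, hence a contraction of $L_2(\mu_0)$. Moreover,
$$\operatorname{Cov}_P(h,f)=\frac{Z_{p+1}}{Z_p}\,(K_{p+1}h-K_ph)(\omega).$$
Let $(\psi_l)$ be an orthonormal basis, in $L_2(\mu_0)$, of the $\mu_0$-centered elements of $\mathcal H$. It has at most $m$ members. Expanding $h$ in this basis and using the Cauchy–Schwarz inequality, we obtain
$$\operatorname{eff}(H,P_{\eta,\omega})\le2\cdot3^pR(\eta)\sum_l(K_{p+1}\psi_l-K_p\psi_l)(\omega)^2 .$$
Integration over ω gives
$$\inf_\omega\operatorname{eff}(H,P_{\eta,\omega})\le2\cdot3^pR(\eta)\sum_l\|K_{p+1}\psi_l-K_p\psi_l\|_{L_2(\mu_0)}^2\le8\cdot3^p\,mR(\eta). \tag{4.2}$$
If $\alpha>p$, the right-hand side tends to zero with η.

If $\alpha=p$, then $R$ is bounded, and $Z_p$ and $Z_{p+1}$ tend to infinity. Both kernels then concentrate at ω. So $K_p\psi$ and $K_{p+1}\psi$ converge to ψ, uniformly if ψ is continuous, and by density in $L_2(\mu_0)$ for every $\psi\in L_2(\mu_0)$. The middle term of (4.2) therefore tends to zero. □

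For the second part we need partitions of unity. Given $0<\rho\le1$, choose a maximal ρ-separated subset $\mathcal N_\rho$ of the sphere. Choose also nonnegative functions $(\chi_z)_{z\in\mathcal N_\rho}$ with sum one, such that $\chi_z$ is $C/\rho$-Lipschitz and is supported in the ball $B(z,2\rho)$.

Given $D\ge8$, a greedy procedure colors $\mathcal N_\rho$ with at most $CD^{k-1}$ colors, so that distinct points of the same color are more than $D\rho$ apart. Let $u_{\rho,l}$ be the sum of the $\chi_z$ of color $l$. It takes values in $[0,1]$ and is $C/\rho$-Lipschitz.

Lemma A.2 approximates the scores by these functions at a single scale. To combine the scales, we borrow the lacunary sums used by Assouad (1983) to embed metric spaces.

**Proof of (ii)** Up to an additive constant and a factor, a nonconstant element of $V/A$ is $f=\langle w,x\rangle/A$, with $|w|=1$ and $A=1-\langle b,x\rangle$.

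First, suppose that $\alpha>p+2$. With $\tau=\langle\omega,x\rangle$, we have $\min(1,1-\tau)\le A\le2$, and so $\int A^{-p}d\mu_0\asymp1$. It follows that
$$\operatorname{Var}_Pf\ge c\min_{y\in\mathbb R}\int(\langle w,x\rangle-yA)^2d\mu_0=c\min_{y\in\mathbb R}\Big(y^2+\frac{|w+yb|^2}k\Big)\ge\frac c{4k}.$$
The polynomial $\langle w,x\rangle\sum_{l<n}\langle b,x\rangle^l$ differs from $f$ by $f\langle b,x\rangle^n$. The squared $L_2(P)$-norm of this difference is at most
$$C\int\tau^{2n}\max\big(1,(1-\tau)^{-p-2}\big)d\mu_0 .$$
This bound does not depend on $b$ or $w$, and it tends to zero by dominated convergence. Polynomials therefore prove (ii) in this case. For every $k$, the same argument handles the members with $|b|\le1/2$, since then $A\ge1/2$.

Second, suppose that $\alpha<p$. By the last remark, it suffices to treat $\eta\le1$. Put $r=\sqrt\eta$. By (4.1), $P(d\le r)\ge c$. Given $\varepsilon>0$, Lemma A.2 thus applies with constants $\delta,K$ and a single $D$, none of which depends on $(\eta,\omega)$.

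Fix $0<\gamma<\gamma'<\min(1,p-\alpha)$. By (4.1), $\mathbb E_Pd^{2\gamma'}\le CZ_{p-\gamma'}/Z_p\le Cr^{2\gamma'}$. Given an integer $M$, define for each color $l$ and each residue $i$ modulo $M$ the continuous function
$$h_{i,l}=\sum_{j\ge0,\ j\equiv i}2^{-\gamma j}u_{2^{-j},l}.$$
There are finitely many such functions. Choose $j$ so that $\rho=2^{-j}\in(\delta r/2,\delta r]$. With $i\equiv j$,
$$2^{\gamma j}h_{i,l}-u_{\rho,l}=\sum_{n\ge1}2^{-\gamma nM}u_{2^{-nM}\rho,l}+\sum_{1\le n\le j/M}2^{\gamma nM}u_{2^{nM}\rho,l}. \tag{4.3}$$
Each $u$ in the first sum is bounded by one. Each $u$ in the second sum satisfies
$$|u(x)-u(\omega)|\le\min\Big(1,\frac{Cd}{2^{nM}\rho}\Big)\le C\Big(\frac d{2^{nM}\rho}\Big)^{\gamma'}.$$
The standard deviation of (4.3) under $P$ is therefore at most
$$\sum_{n\ge1}\big(2^{-\gamma nM}+C\delta^{-\gamma'}2^{-(\gamma'-\gamma)nM}\big),$$
which tends to zero as $M\to\infty$, uniformly in $(\eta,\omega)$.

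In Lemma A.2 the absolute values of the coefficients sum to at most $K$, and here $\operatorname{Var}_Pf\ge c$. Replace each $u_{\rho,l}$ by $2^{\gamma j}h_{i,l}$ and adjust the additive constant. For $M$ large, the efficiency is then at least $1-4\varepsilon$ for all $\eta\le1$ and all ω. □

**Example 4.1** Finitely many moments fail on $\mathcal S_k$ exactly for $3\le k\le7$ in the case of empirical likelihood, and for $5\le k\le9$ in the Hellinger case. When $p=1$, stereographic projection maps $\mathcal S_2$ onto the Cauchy location-scale family. So finitely many bounded continuous statistics give efficiency at least $1-\varepsilon$ in the Cauchy family, at every location and scale.

The failure on one sphere carries over to all larger dimensions.

**Corollary 4.2** *Suppose that Assumption 1(ii) holds. For every integer $k\ge2p+1$, there is a $k$-dimensional φ-family satisfying Assumption 1 with $L_m(\mathcal F)=1$ for all $m$.*

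**Proof** Let $k_0=\lceil2p+1\rceil$. Let $\mu_0$ be uniform on the product of the unit sphere of $\mathbb R^{k_0}$ with $[-1,1]^{k-k_0}$, and let $\Phi(x)=x$. Consider only those $A$ and $f$ which depend on the first factor. Averaging a statistic over the second factor preserves its covariance with $f$ and does not increase its variance. The result follows from Theorem 4.1(i). □

For $p\le1/2$, Theorem 3.1 and Corollary 4.2 cover all dimensions. For empirical likelihood, they leave only $k=2$.

We finally show that, when $2p+1<k<2p+3$, the bound (4.2) gives the exact order of the number of moments needed to approach the boundary.

**Theorem 4.3** *Suppose that Assumption 1(ii) holds and that $2p+1<k<2p+3$. Fix $0<\varepsilon<1$. Let $m(\eta_0)$ be the least number of statistics with efficiency at least $1-\varepsilon$ at every $P_{\eta,\omega}$ with $\eta\ge\eta_0$. Then, as $\eta_0\to0$,*
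$$m(\eta_0)\asymp\eta_0^{-(k-1-2p)/2},$$
*with constants depending on $p$, $k$ and ε.*

**Proof** The lower bound is (4.2) at $\eta=\eta_0$. For the upper bound, a fixed number of polynomials handles $\eta\ge1$.

For $\eta\le1$, we have $P(d\le r)\asymp r^{2(\alpha-p)}$ with $r=\sqrt\eta$. Take δ from Lemma A.2. At each scale $\rho=2^{-j}>\delta\sqrt{\eta_0}/2$, use all the functions $u_{\rho,l}$ built with $D^{k-1}=K'\rho^{-2(\alpha-p)}$, where $K'$ is a large constant depending on $p,k,\varepsilon$. For each $\eta\in[\eta_0,1]$, one of these scales lies in $(\delta r/2,\delta r]$. Lemma A.2 applies at that scale because $\rho\le r$. The number of statistics is bounded by a geometric sum of order $\eta_0^{-(\alpha-p)}$. □

## A Technical Lemmas

The first lemma uses the notation of Section 3.

**Lemma A.1** *Let $(B_i)$ be a partition of $\mathbb R$ into intervals which are unions of cells, numbered consecutively from left to right. For each $i$, let $E_i\subset L_2(\lambda)$ be a space of dimension at most $r$ of functions vanishing outside $B_i$. For every $N\ge1$, there is a space $W$ of dimension at most $8Nr$, whose elements have finite $t$-norm for all $t$, with the following property. If $|t-j|\le1$, $[j-1,j)\subset B_{i_0}$ and $|i-i_0|\le2N$, then*
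$$\operatorname{dist}_t(g,W)\le Ce^{-pN}\|g\|_\lambda\qquad\text{for all }g\in E_i.$$

**Proof** Let $g_{i,1},\dots,g_{i,r}$ be an orthonormal basis of $E_i$, completed with zero functions if necessary. Put $M=8N$, and let $W$ be spanned by the functions
$$h_{i,l}=\sum_{n\equiv i\ (\mathrm{mod}\ M)}e^{pn/4}g_{n,l}.$$
For $n>i_0$ we have $B_n\subset[j+n-i_0-1,\infty)$. The weight $(1+e^{z-t})^{-p}$ is thus at most $e^{-p(n-i_0-2)}$ on $B_n$, and it is at most one everywhere. In particular, $\|h_{i,l}\|_t<\infty$.

Write $g=\sum_la_lg_{i,l}$ with $|a|=\|g\|_\lambda$, and take $h=e^{-pi/4}\sum_la_lh_{i,l}$. Then $h=g$ on $B_i$. Since the intervals are disjoint,
$$\|h-g\|_t^2\le|a|^2\sum_{q\ge1}\Big(e^{-pqM/2}+e^{pqM/2}e^{-p(qM-2N-2)}\Big)\le C|a|^2e^{-2pN}.\qquad\square$$

The second lemma uses the notation of Section 4. Let $0<\eta\le1$, $r=\sqrt\eta$, $P=P_{\eta,\omega}$ and $q=P(d\le r)$. Up to an additive constant and a factor, every nonconstant element of $V/A$ has the form
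$$f=\frac{a_0r^2+r\langle a,x-\omega\rangle}{r^2+d^2/2},\qquad a\perp\omega,\quad a_0^2+|a|^2=1. \tag{A.1}$$

**Lemma A.2** *Suppose that $\alpha<p+1$. Every $f$ of the form (A.1) satisfies $\operatorname{Var}_Pf\ge cq$. Moreover, for each $\varepsilon>0$, there are $\delta\in(0,1)$ and $K$, depending only on $\varepsilon,p,k$, with the following property. If $\delta r/2<\rho\le\delta r$ and $D^{k-1}\ge K/q$, then there is $g=\sum_lc_lu_{\rho,l}$ with*
$$\sum_l|c_l|\le K,\qquad\mathbb E_P(f-g)^2\le\varepsilon\operatorname{Var}_Pf.$$

**Proof** The density of $P$ is comparable to $Z_p^{-1}(r+d)^{-2p}$, so $q\asymp r^{2\alpha-2p}/Z_p$. For any constant $y$, $\mathbb E_P(f-y)^2$ is at least $cq$ times the $\mu_0$-average over $\{d\le r\}$ of
$$\Big(a_0-y\big(1+\tfrac{d^2}{2r^2}\big)+\tfrac1r\langle a,x\rangle\Big)^2 .$$
By symmetry the last term is orthogonal to the others, and its mean square is at least $c|a|^2$. On this cap, $d/r$ has a density comparable to $s^{k-2}$ on $[0,1]$. Since $1$ and $1+s^2/2$ are linearly independent, the other terms contribute at least $ca_0^2$. This proves the variance bound.

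Next, $f$ is $C/r$-Lipschitz and $|f|\le Cr/(r+d)$. Let $T\ge1$ and $\mathcal N'=\mathcal N_\rho\cap B(\omega,3Tr)$, so that $\#\mathcal N'\le C(T/\delta)^{k-1}$. The function $\tilde f=\sum_{z\in\mathcal N'}f(z)\chi_z$ is within $C\delta$ of $f$ on $\{d\le Tr\}$, and it is bounded by $Cr/(r+d)$ everywhere. Using $\alpha<p+1$ to integrate over $\{d>Tr\}$, we get
$$\mathbb E_P(f-\tilde f)^2\le Cq\big(\delta^2T^{2\alpha}+T^{2(\alpha-p-1)}\big).$$
Choose $T$, and then δ, so that this is at most $(\varepsilon/4)\operatorname{Var}_Pf$.

Since $q\le1$, a large enough $K$ ensures $D\ge12T/\delta$. Then $D\rho>6Tr$, so the points $z\in\mathcal N'$ have distinct colors $l(z)$. Set
$$g=\sum_{z\in\mathcal N'}f(z)\,u_{\rho,l(z)}.$$
The function $g-\tilde f$ is bounded by $C$. It is supported in the balls $B(z',2\rho)$, where $z'\notin\mathcal N'$ has the color of a point of $\mathcal N'$.

Any such $z'$ satisfies $|z'-\omega|>D\rho-3Tr\ge D\rho/2$, and its existence forces $D\rho<2$. The density of $P$ thus varies by a bounded factor on $B(z',D\rho/4)$, and
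$$P\big(B(z',2\rho)\big)\le CD^{1-k}P\big(B(z',D\rho/4)\big).$$
For each color, the balls on the right are disjoint. Hence
$$\mathbb E_P(g-\tilde f)^2\le C\,\#\mathcal N'\,D^{1-k}\le C(T/\delta)^{k-1}q/K .$$
For $K$ large, this is at most $(\varepsilon/4)\operatorname{Var}_Pf$, and also $\sum_l|c_l|\le C\,\#\mathcal N'\le K$. The triangle inequality concludes the proof. □
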